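\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hW}{\widehat W}

\title{Phase-Portrait Approximation Is Complete up to Tolerances for Probabilistic Hybrid Systems with Typical Flows and Bounded Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear phase-portrait approximation gives upper bounds on the probability that a non-linear probabilistic hybrid automaton fails. The usual guarantee that such a method succeeds assumes that the property survives a permanent disturbance of the differential equations. We show that this assumption is typically unnecessary. We consider automata with compact invariants, rational probabilities and one smooth differential equation per mode, in which no solution stays in an invariant forever and consecutive switches have disjoint guards. For all flows outside a meagre and shy set, in any dimension, a rational bound on the unbounded-time failure probability holds for all sufficiently fine approximations if and only if it holds with some tolerance on the guards, invariants, jumps, and initial and bad sets. The differential equations remain exact, and so does one valuation-preserving mode change per transition. For these flows, probabilistic safety is decidable up to the tolerance.
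\end{abstract}

\section{Introduction}

A thermostat alternates between two differential equations, changes mode when the temperature meets a threshold, and sometimes breaks down. Probabilistic hybrid automata describe systems of this kind. When the equations are non-linear, the probability of a failure is usually estimated on an approximation. The linear phase-portrait approximation of Henzinger et al.~\cite{HHW} splits each mode into cells and keeps only bounds on the derivatives in each cell. Assouramou and Desharnais~\cite{AD} extended it to probabilistic automata and showed that it is sound. When an approximation does not satisfy the property, they propose to split further. This leaves the question of whether splitting ever succeeds.

The difficulty is that an approximation may deviate from the equations at every instant, and these deviations add up over unbounded time. The standard answer is to assume \emph{robustness}: the property should still hold when the flows are permanently disturbed. Robust safety can be verified algorithmically~\cite{Fra,AB,Rat14} and has barrier certificates~\cite{Rat18}, and Fr\"anzle~\cite{Fra} argued that realistic systems are robust. These results do not say how common robustness is among systems given by exact differential equations.

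In this paper, we prove that robustness to disturbed flows typically follows from a tolerance on the discrete part of the automaton. Write $P(H)$ for the maximal probability that $H$ ever fails. Let $H^\eta$ be $H$ with its guards, invariants, jumps, and initial and bad sets enlarged by $\eta$. The flows of $H^\eta$ are exact, and so are its \emph{switches}, which change the mode and keep the valuation. Each transition may have one switch among its outcomes. We assume compact invariants, rational probabilities, and bounded dwell times: no solution stays in an invariant forever, and consecutive switches have disjoint guards. Theorem~\ref{thm:main} states that, for a typical choice of one smooth flow per mode and for every rational $p$,
\[
P(H^\eta)\le p\ \text{ for some }\eta>0
\quad\Longleftrightarrow\quad
P(A)\le p\ \text{ for all fine enough approximations }A\text{ of }H.
\]
Here ``typical'' means both generic in the $C^\infty$ topology and prevalent in the sense of measure. The exceptional set of flows is the same for all guards, invariants and probabilities. No stability, solvability or initialisation is assumed, and the variables need never be reset.

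A tolerance on a guard gives only one degree of freedom, the time of the switch, while a disturbance acts in every direction. We show that, for typical flows, enough consecutive switching times can imitate an open half-space of disturbances. Where the other half-space matters, it is the side on which the failure probability increases. One polynomial perturbation of the flows can therefore push away from all the dangerous sides at once. Section~2 gives the definitions, Section~3 the proof and its consequences, and Section~4 a comparison with related work.

\section{Approximation methods for probabilistic hybrid automata}

Fix a finite set $V$ of modes and a number $n\ge1$ of variables. A \emph{flow} is a family $f=(f_v)_{v\in V}$ of $C^\infty$ vector fields on $\R^n$. The space $\cF$ of flows carries the topology of uniform convergence of all derivatives on compact sets. We write $\varphi_v^t(x)$ for the solution of $\dot x=f_v(x)$ from $x$, where it is defined. A \emph{state} is a pair $(v,x)\in V\times\R^n$. Distances and sums such as $(v,x)+z=(v,x+z)$ are taken within a mode.

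For $U\subseteq\R^n$, let $U^r$ be its closed $r$-neighbourhood. For a relation $R\subseteq\R^n\times\R^n$, let $R^r$ consist of the pairs obtained from a pair of $R$ by moving each component by at most $r$.

\subsection{Probabilistic hybrid automata}

We use the model of~\cite{Spr,AD} with compact sets and differential equations. Action names play no role and are omitted.

\begin{definition}\label{def:pha}
A \emph{probabilistic hybrid automaton (PHA)} $H$ consists of a flow $f\in\cF$, compact sets $\Inv(v)\subseteq\R^n$ and $\Init(v),\Bad(v)\subseteq\Inv(v)$ for $v\in V$, and finitely many transitions. A transition $e$ has a source mode $v$, a compact guard $G_e\subseteq\Inv(v)$, and finitely many outcomes, whose probabilities are positive rationals of sum at most $1$.
\begin{itemize}
\item At most one outcome is declared a \emph{switch}. It has a target $w\ne v$ with $G_e\subseteq\Inv(w)$, and leads from $(v,x)$ to $(w,x)$.
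\item Every other outcome is a \emph{jump}. It has a target $w$ and a compact relation $R\subseteq G_e\times\Inv(w)$ whose first projection is $G_e$. It leads from $(v,x)$ to any $(w,y)$ with $(x,y)\in R$.
\end{itemize}
We write $H_{f'}$ for $H$ with its flow replaced by $f'$.
\end{definition}

An \emph{arc} in mode $v$ is a solution of $\dot x=f_v(x)$, of finite duration $t\ge0$, that stays in $\Inv(v)$. A \emph{tree} from a state $s$ is a finite object defined inductively. It begins with an arc from $s$ to a state $s'$. It may stop there, with value $1$ if $s'$ is bad and $0$ otherwise. Or it may take a transition whose guard holds at $s'$, choose a successor for each outcome, and continue with a tree from each successor. Its value is then the sum of their values, weighted by the probabilities of the outcomes. The \emph{value of $s$} is the supremum of the values of the trees from $s$. This is the maximal probability of reaching a bad state, with no time bound. Its supremum over the initial states is $P(H)$.

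A state $(v,x)$ is an \emph{exit} if $x$ lies in the guard of a switch from $v$, and an \emph{entry} if $x$ lies in the guard of a switch to $v$.

\begin{definition}
$H$ has \emph{bounded dwell times} if
\begin{itemize}
\item[(A1)] no solution of $\dot x=f_v(x)$ stays in $\Inv(v)$ for all $t\ge0$, for any $v$; and
\item[(A2)] no state is both an entry and an exit.
\end{itemize}
\end{definition}

Under (A1), $f_v$ has no zero in $\Inv(v)$, and the solution from each point of $\Inv(v)$ is at a positive distance from $\Inv(v)$ at some time. By compactness and Gronwall's inequality, there is a common bound on the duration of all curves that stay close enough to $\Inv(v)$ and have $|\dot x-f_v(x)|$ small enough. Hence (A1) persists under small changes of the flow and small enlargements of the sets. So does (A2), which also gives a positive lower bound on the duration of arcs from an entry to an exit.

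\begin{example}\label{ex:thermostat}
The probabilistic thermostat of~\cite{AD} has modes ON and OFF, with invariant $[1,3]$ and equations $\dot x=5-x$ and $\dot x=-x$. At $x=3$ it switches from ON to OFF. At $x=1$ it switches back with probability $0.9$, and jumps to a mode DOWN with probability $0.1$. If DOWN is bad, its flow is irrelevant and can be taken to be $\dot x=1$. The automaton then has bounded dwell times.
\end{example}

\subsection{Tolerance, relaxation and linear phase-portrait approximation}

\begin{definition}
The automaton $H^\eta$ with \emph{tolerance} $\eta$ is obtained by replacing each invariant, initial set, bad set, guard and jump relation $U$ of $H$ by $U^\eta$. The \emph{relaxation} $H^{[\eps]}$ is $H^\eps$ with two further changes. Its arcs are the absolutely continuous curves in $\Inv(v)^\eps$ with $|\dot x-f_v(x)|\le\eps$ almost everywhere. Its switches may move the valuation by at most $\eps$ within the target invariant.
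\end{definition}

Thus $H^\eta$ is a PHA with the same flow as $H$, and $(H^\eta)^{\eta'}=H^{\eta+\eta'}$. The usual robustness assumption concerns $H^{[\eps]}$, whose trees and values are defined as for $H$.

\begin{definition}
A \emph{linear phase-portrait approximation} $A$ of $H$ of \emph{mesh} $\eps$ is built as follows.
\begin{itemize}
\item Each mode $v$ is split into finitely many cells. These are rational boxes in $\Inv(v)^\eps$ whose interiors cover $\Inv(v)$. Silent transitions connect overlapping cells.
\item In each cell, the equation is replaced by $\dot x\in D$. Here $D$ is a rational box with $f_v(x)\in D\subseteq\{f_v(x)\}^\eps$ for every $x$ in the cell.
\item Each initial set, bad set, guard and jump relation $U$ is replaced by a finite union of rational boxes between $U$ and $U^\eps$. An outcome leads to one cell containing the new valuation, and is lost if there is none.
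\end{itemize}
\end{definition}

Approximations of every mesh exist, by uniform continuity. Every tree of $H$ gives a tree of $A$, by cutting its arcs into finitely many pieces. Every tree of $A$ gives a tree of $H^{[\eps]}$ of at least the same value, by forgetting the cells. Hence, as in~\cite{HHW,AD},
\begin{equation}\label{eq:sandwich}
P(H)\le P(A)\le P(H^{[\eps]}).
\end{equation}

\subsection{Typical flows}

\begin{definition}
A subset of $\cF$ is \emph{negligible} if it is meagre and is covered by countably many Borel sets, each of which meets every translate of some finite-dimensional space of polynomial flows in a Lebesgue null set.
\end{definition}

The second condition implies that the set is shy, that is, that its complement is prevalent~\cite{HSY}. A countable union of negligible sets is negligible, and the complement of a negligible set is dense. We need the following form of parametric transversality.

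\begin{lemma}\label{lem:trans}
Let $X$ be a manifold, $\mathcal O\subseteq\cF\times X$ an open set, and $\Psi:\mathcal O\to\R^k$ a map with $k>\dim X$. Suppose that $\Psi(f,\xi)$ is locally a $C^1$ function of $\xi$ and of the restriction of $f$ to a ball, in the $C^3$ norm. If $D\Psi$ is onto at every zero of $\Psi$, then $\{f\mid\exists\xi.\ \Psi(f,\xi)=0\}$ is negligible.
\end{lemma}

\begin{proof}
Let $\mathcal P_m$ be the space of polynomial flows of degree at most $m$. Let $\mathcal O_m$ be the open set where the derivative along $\mathcal P_m\times X$ is onto. Polynomials are dense, so these sets cover the zeros. The zeros in $\mathcal O_m$ form a countable union of closed sets on each of which $\xi$ stays in a compact set. The projections of these sets to $\cF$ are closed.

Over a translate $f_0+\mathcal P_m$, the zeros in $\mathcal O_m$ form a manifold of dimension less than $\dim\mathcal P_m$. Each of the projections therefore meets $f_0+\mathcal P_m$ in a null set. In particular it has empty interior.
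\end{proof}

\section{Analysis of probabilistic hybrid automata with typical flows}

We first define regular flows and study the effect of switching times for them. We then perturb a regular flow so that its relaxation is no worse than the original automaton with a tolerance. The main theorem follows from this perturbation.

\subsection{Regular flows}

An execution may visit the same switching state many times, so its switches cannot be perturbed independently. We record such coincidences in a pattern.

\begin{definition}
A \emph{pattern} consists of:
\begin{itemize}
\item $q$ nodes, each having a mode and marked as an entry or as an exit;
\item a partition of the nodes into $a$ \emph{segments}, each within one mode and with a chosen root;
\item a partition of the nodes into $j$ \emph{junctions}, each with at least two nodes;
\item a \emph{walk} that visits every node, starts at an exit and ends at an entry. It goes alternately from an exit to an entry of the same junction and from an entry to an exit of the same segment.
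\end{itemize}
\end{definition}

\emph{Linear data} for a pattern are an invertible $n\times n$ matrix $A_i$ for each node $i$, with $A_i=I$ at roots, and a non-zero vector $u_S$ for each segment $S$. Node $i\in S$ carries the vector $A_iu_S$. A step from $i$ to $i'$ in a segment transports vectors by $A_{i'}A_i^{-1}$, and a step in a junction transports them by the identity. The data are \emph{degenerate} if the vectors met along the walk, transported to its end, span a space of dimension at most $n-2$. Degeneracy is defined by polynomial equations. Let $\chi$ be the codimension of the set of degenerate data.

A \emph{realisation} of the pattern by $f$ assigns pairwise distinct states $(v_i,x_i)$ and times $t_i$ to the nodes, where $v_i$ is the mode of $i$. In a segment $S$ with mode $v$ and root $r$, we require $t_r=0$, $f_v(x_r)\neq0$ and $x_i=\varphi_v^{t_i}(x_r)$. In a junction, we require the $x_i$ to be equal. The linear data of the realisation are $A_i=D\varphi_v^{t_i}(x_r)$ and $u_S=f_v(x_r)$. The roots and times give $na+q-a$ unknowns and the junctions give $n(q-j)$ equations. We put
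\[
d:=na+q-a-n(q-j).
\]

\begin{definition}
A flow $f$ is \emph{regular} if it satisfies the following.
\begin{itemize}
\item[(R1)] If $v\ne w$, $f_v(x)\ne0$ and $\lambda\in\R^n\setminus\{0\}$, then the function
$t\mapsto\lambda\cdot D\varphi_v^t(x)^{-1}f_w(\varphi_v^t(x))$
does not vanish identically on any interval of positive length.
\item[(R2)] No pattern with $\chi>d$ has a realisation by $f$ with degenerate data.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
The flows that are not regular form a negligible set.
\end{lemma}

\begin{proof}
If (R1) fails, then after moving $x$ along its orbit and transporting $\lambda$, the function vanishes at $\tau,2\tau,\dots,2n\tau$ for a rational $\tau>0$, and the corresponding points of the orbit are distinct. These are $2n$ equations in $(x,\lambda)\in\R^n\times S^{n-1}$. Changing $f_w$ at the $2n$ points changes their values independently, so Lemma~\ref{lem:trans} applies.

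For (R2), fix one of the countably many patterns, and let $\xi$ list the root valuations and the times. We claim that
\[
(f,\xi)\longmapsto\bigl((x_i)_i,\ (A_i)_{i\text{ not a root}},\ (u_S)_S\bigr)
\]
has a surjective derivative whenever the states are distinct and the $u_S$ are non-zero. Take a compactly supported vector field $Y_v$ for each mode. Conjugate $f_v$ by the flow of $Y_v$, move the roots with that flow, and keep the times fixed. In a segment with mode $v$ and root $r$, the resulting velocities are
\[
\dot x_i=Y_v(x_i),\qquad \dot u_S=DY_v(x_r)u_S,\qquad \dot A_i=DY_v(x_i)A_i-A_iDY_v(x_r).
\]
The values and first derivatives of the $Y_v$ at distinct states can be prescribed freely. This proves the claim.

The degenerate data form a semialgebraic set. They are therefore covered by countably many submanifolds, each given in an open set by at least $\chi$ independent equations. Add the $n(q-j)$ junction equations. If $\chi>d$, there are more equations than coordinates of $\xi$, and Lemma~\ref{lem:trans} applies by the claim.
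\end{proof}

\subsection{Varying the switching times}

In this subsection $H$ has a regular flow and bounded dwell times. Fix $\rho>0$ and a finite set of \emph{edges}. An edge is a pair $(e,C)$, where $e$ is a transition with a switch and $C\subseteq G_e$ is compact. A \emph{run} is a finite sequence of arcs joined by edges: one arc ends at $(v,x)$ with $x\in C$, and the next starts at the successor $(w,x)$ under the switch of $e$. An \emph{outer run} is defined in the same way, with the sets $\Inv(v)$ and $C$ replaced by their open $\rho$-neighbourhoods. A small change in the initial valuation and durations of a run gives an outer run.

A run with modes $v_1,\dots,v_m$, initial valuation $x$ and durations $t=(t_1,\dots,t_m)$ ends at
\[
F(x,t)=\varphi_{v_m}^{t_m}\circ\dots\circ\varphi_{v_1}^{t_1}(x).
\]
The map $F(\cdot,t)$ is a local diffeomorphism, and we call its derivative the \emph{transport} along the run. The derivative $\partial F/\partial t_i$ is the vector $f_{v_i}$, taken at any point of arc $i$ and transported to the end. The \emph{rank} of the run is the rank of $D_tF$. Put
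\[
N:=3n(n+3)+1 .
\]

\begin{lemma}\label{lem:rank}
A run with at least $N$ arcs, all of positive duration, has rank at least $n-1$.
\end{lemma}

\begin{proof}
The rank is positive, so we may assume $n\ge3$. Suppose that it is at most $n-2$.

The run defines a pattern. The nodes are the distinct states just before and just after its switches, and by (A2) each is an exit or an entry but not both. Segments are the classes of nodes connected by arcs of the run, and junctions are the classes connected by its switches. The arcs of a segment lie on one orbit and, by (A1), do not cover a periodic orbit. So there are times $t_i$ such that each arc from $i$ to $i'$ has duration $t_{i'}-t_i$. We obtain a realisation with degenerate data, and (R2) gives $\chi\le d$.

Let $\Gamma$ be the directed multigraph whose vertices are the segments and junctions and whose arrows are the nodes. An exit points from its segment to its junction, and an entry points from its junction to its segment. The walk is a directed walk through all arrows, so $\Gamma$ is connected. Put $k=q-j$. The number of independent cycles of $\Gamma$ is $b=k-a+1$. Since each junction has at least two nodes, $q\le2k$, and hence
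\begin{equation}\label{eq:d}
d\le n(a-k)+2k-a=a-(n-2)(b-1).
\end{equation}

We have two lower bounds on $\chi$. First, $\chi\ge2(a-n+2)$. Indeed, fix the matrices and select one visit to each segment. The $a$ corresponding vectors are images of the $u_S$ under invertible maps. For $a\ge n-2$, the $n\times a$ matrices of rank at most $n-2$ have codimension $2(a-n+2)$, and for smaller $a$ the bound is trivial.

Second, $\chi\ge1$. It suffices to exhibit data that are not degenerate. Let $J$ permute the standard basis $\mathbf e_1,\dots,\mathbf e_n$ cyclically. Put $B_i=I$ at entries and $B_i=J$ at exits. In a segment with root $r$, take $A_i=B_iB_r^{-1}$ and $u_S=B_r\mathbf e_1$. Every entry then carries $\mathbf e_1$, and every step in a segment transports by $J$. The last $n$ entries of the walk give a basis.

With~\eqref{eq:d}, these bounds yield
\[
(n-2)(b-1)<a\le(n-2)(3-b).
\]
Thus $b\le1$ and $q\le2k\le2a\le6n$. The walk has at least $6n(n+3)$ arrows, so it repeats one. Hence $\Gamma$ has exactly one cycle, and this cycle is directed. The walk uses each other arrow at most once and cannot return to the cycle after leaving it. It therefore goes around the cycle at least $n+1$ times in a row.

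Consider now the pattern of this part of the run, with at least $n$ full turns, and let $a,q,j,d,\chi$ refer to it. Its data are again degenerate. Here $q=2a$ and $j=a$, so $d=a$. For arbitrary data on this pattern, let $M$ be the transport once around the cycle and let $E_1$ be the span of the transported vectors of the last turn. The space
\[
E=E_1+ME_1+\dots+M^{n-1}E_1
\]
is $M$-invariant by the Cayley--Hamilton theorem. For degenerate data it has codimension $c\ge2$.

For a fixed subspace $E$ of codimension $c$, invariance imposes $c(n-c)$ independent conditions on the matrices, since $M$ is a product with one free invertible factor per segment. Given the matrices, $E_1\subseteq E$ imposes $c$ conditions on each $u_S$. The subspace $E$ itself has $c(n-c)$ degrees of freedom. So $\chi\ge2a>d$, which contradicts (R2).
\end{proof}

One direction may still be missing at first order. We show that at least one side of it is available.

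\begin{definition}
A run $\gamma$ \emph{covers} a vector $z\in\R^n$ if there is $\kappa>0$ with the following property. Let $\gamma'$ be an outer run with the same edges, whose initial valuation and durations are $\kappa$-close to those of $\gamma$, and let $y'$ be its final state. Then, for $0<\delta<\kappa$ and $|z'-z|<\kappa$, some outer run with the same edges and initial state as $\gamma'$ ends at $y'+\delta z'$.
\end{definition}

If $\gamma$ covers $z$, so does every run close enough to $\gamma$, and so does any prolongation $\gamma_0\gamma$. A prolongation $\gamma\gamma_0$ covers the transport of $z$ along $\gamma_0$. To see this, compose with the local diffeomorphism of $\gamma_0$, which depends smoothly on the durations. We call a run \emph{long} if at least $N$ of its arcs have positive duration.

\begin{lemma}\label{lem:half}
For every long run there is a unit vector $\nu$ such that the run covers all $z$ with $\nu\cdot z<0$. The same holds for the time reversal of a long run.
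\end{lemma}

\begin{proof}
Only the first and last arcs can have duration zero. By prolongation, we may assume that all $m\ge N$ durations are positive. If the rank is $n$, the implicit function theorem shows that every vector is covered.

Otherwise the rank is $n-1$, by Lemma~\ref{lem:rank}. Let $x$ be the initial valuation. Choose orthonormal coordinates in which the range of $D_tF$ is $\R^{n-1}\times\{0\}$. For $x'$ near $x$, the implicit function theorem gives coordinates $(u,\beta)\in\R^{n-1}\times\R^{m-n+1}$ on the durations, in which
\[
F=(u,h(x',u,\beta)).
\]
The given run has coordinates $(x,u_0,\beta_0)$, and $D_uh$ vanishes there. We work in a product of balls small enough that all its points are outer runs along which the flow has no zero.

We claim that $h(x,u_0,\cdot)$ is not constant. Suppose that it is. Then all the runs $(x,u_0,\beta)$ have rank $n-1$. Pull back to $x$ the covector $(-D_uh,1)$, which annihilates the range of $D_tF$. This gives a smooth map from $\beta$ to the projective space of dimension $n-1$. Since $m-n+1>n-1$, the constant rank theorem, applied at a point of maximal rank, gives a non-constant curve of values of $\beta$ on which this map is constant.

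Along this curve, $t_1$ is a zero of one fixed function of the kind in (R1), for the modes $v_1$ and $v_2$. So $t_1$ is constant. The state and the direction of the covector after the first switch are then constant, and in the same way $t_2,\dots,t_{m-1}$ are constant. Finally $t_m$ is constant, because the final state is fixed and $f_{v_m}\neq0$. This contradiction proves the claim.

After reversing the last coordinate if needed, there is $\beta_1$ with $h(x,u_0,\beta_1)<h(x,u_0,\beta_0)$. Let $\nu$ be the last basis vector and let $\nu\cdot z<0$. Let $\gamma'$ have coordinates $(x',u',\beta')$, write $z'=(z'_1,z'_2)\in\R^{n-1}\times\R$, and put $u''=u'+\delta z'_1$. If $\kappa$ is small enough, then
\[
h(x',u'',\beta_1)\;<\;h(x',u',\beta')+\delta z'_2\;<\;h(x',u'',\beta').
\]
The first inequality holds by continuity. The second holds because $D_uh$ is small while $z_2'$ is negative and bounded away from $0$. The intermediate value theorem on the segment from $\beta_1$ to $\beta'$ gives the required outer run.

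The rank and condition (R1) are unchanged by time reversal, so the same proof applies to reversed runs.
\end{proof}

\subsection{Perturbing the flow}

\begin{theorem}\label{thm:push}
Let $H$ have bounded dwell times and a regular flow $f$, and let $\eta>0$. There is a polynomial flow $g$ with rational coefficients such that, for all small enough $\delta>0$,
\[
P\bigl((H_{f+\delta g})^{[\delta^2]}\bigr)\le P(H^\eta).
\]
\end{theorem}

\begin{proof}
Put $\rho=\eta/4$. Let $W(s)$ be the value of $s$ in $H^\eta$, with $W=0$ outside the invariants of $H^\eta$. Let $\hW(s)$ be the supremum of $W$ on the closed $\rho$-ball around $s$. We use no continuity of $W$. The proof has four steps.

\medskip\noindent
\emph{Step 1: accounting for the jumps.} Cover each guard $G_e$ by finitely many non-empty compact subsets $C$ of diameter at most $\rho$. Suppose that $e$ has source $v$ and jumps with probabilities $p_i$, targets $w_i$ and relations $R_i$. Put
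\[
r_{e,C}:=\sum_i p_i\,\sup\{\hW(w_i,y)\mid (x,y)\in R_i^{\rho}\text{ for some }x\in C^\rho\}.
\]
If $x,x'\in C^\rho$, $(x,y)\in R_i^\rho$ and $|y'-y|\le\rho$, then $(x',y')\in R_i^{\eta}$. Hence
\begin{equation}\label{eq:one}
W(v,x')\ge r_{e,C}+p_e\,W(w,x')\qquad\text{for all }x'\in C^\rho,
\end{equation}
where $p_e$ and $w$ are the probability and target of the switch of $e$. The last term is omitted if $e$ has no switch.

Take as edges the pairs $(e,C)$ for which $e$ has a switch. Attach to each the increasing bijection $c\mapsto r_{e,C}+p_ec$ of $\R$. For a run $\gamma$, let $T_\gamma$ be the composition of these maps, with the first edge outermost. As $W$ does not increase along arcs of $H^\eta$,
\begin{equation}\label{eq:mono}
W(s)\ge T_\gamma(W(s'))\qquad\text{for every outer run $\gamma$ from $s$ to $s'$.}
\end{equation}

\medskip\noindent
\emph{Step 2: choosing $g$.} Call a run $\gamma$ from $s$ to $s'$ \emph{critical} if there are states $a_k\to s$ and $b_k\to s'$ with
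\[
W(a_k)<T_\gamma(W(b_k)).
\]
A limit of critical runs with the same edges is critical. Every part of a critical run is also critical: move $a_k$ forward and $b_k$ backward with the durations of the run, and apply~\eqref{eq:mono}.

Call a unit vector $\nu$ an \emph{ascent direction} at a state $y$ if, for every $z$ with $\nu\cdot z>0$, we have $W(y-\delta z)<W(y+\delta z)$ for all small $\delta>0$. Two different ascent directions $\nu,\nu'$ would give opposite inequalities for $z=\nu-\nu'$. So there is at most one, which we denote by $\nu(y)$.

\smallskip\noindent
\emph{Claim 1. Let $\gamma_1\gamma_2$ be critical, where $\gamma_1$ and $\gamma_2$ are long and meet at $y$. Then $\nu(y)$ exists. The run $\gamma_1$ covers every $z$ with $\nu(y)\cdot z<0$ and no $z$ with $\nu(y)\cdot z>0$.}

\smallskip
Suppose that $\gamma_1$ covers $z$ and the reversal of $\gamma_2$ covers $z'$. Fix a small $\delta>0$. For large $k$, an outer run with the edges of $\gamma_1$ leads from $a_k$ to $y+\delta z$, and an outer run with the edges of $\gamma_2$ leads from $y+\delta z'$ to $b_k$. By~\eqref{eq:mono},
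\[
T_{\gamma_1}(W(y+\delta z))\le W(a_k)<T_{\gamma_1}T_{\gamma_2}(W(b_k))\le T_{\gamma_1}(W(y+\delta z')).
\]
Thus $W(y+\delta z)<W(y+\delta z')$, and in particular $z\ne z'$. The two open half-spaces given by Lemma~\ref{lem:half} are therefore disjoint, hence opposite. Taking $z'=-z$ shows that $\nu(y)$ exists and that the first half-space is $\{z\mid\nu(y)\cdot z<0\}$. The run $\gamma_1$ covers no vector of the second. This proves Claim~1.

\smallskip
Call a run \emph{full} if each of its arcs goes from an entry to an exit. Let $K$ be the set of states on the middle arc of a critical full run with $2N+1$ arcs. These runs form a compact set, because their durations are bounded above and away from zero. So $K$ is compact, and $\nu$ is defined on $K$ by Claim~1.

Moreover, $\nu$ is continuous on $K$. Let $y_k\to y$ in $K$, and pass to a subsequence along which $\nu(y_k)\to\nu'$ and the corresponding runs converge, together with the position of $y_k$ on them. If $\nu(y)\cdot z<0$, the limit run up to $y$ covers $z$. For large $k$, so does the $k$th run up to $y_k$, and Claim~1 gives $\nu(y_k)\cdot z\le0$. Thus $\nu'\cdot z\le0$ whenever $\nu(y)\cdot z<0$, which forces $\nu'=\nu(y)$.

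By the Stone--Weierstrass theorem, applied in each mode, we can approximate $-\nu$ on $K$ by a polynomial flow $g$ with rational coefficients. We choose it so that
\begin{equation}\label{eq:g}
\nu(y)\cdot g(y)<0\qquad\text{for all }y\in K.
\end{equation}

\medskip\noindent
\emph{Step 3: following the switches of the relaxation.} A \emph{relaxed run} is a sequence of arcs of $(H_{f+\delta g})^{[\delta^2]}$ joined by its switches. Each switch is labelled by an edge $(e,C)$ such that it is taken in $C^{\delta^2}$. For small $\delta$, the durations of these arcs are uniformly bounded. By Gronwall's inequality, any stretch of at most $3N+1$ arcs stays within $O(\delta)$ of the outer run of $f$ with the same edges, durations and initial state. The same is true with the final state prescribed instead. The constants do not depend on the relaxed run.

Let the arcs start at $s_0,\dots,s_m$, and let $T_i$ be the map of the edge after arc $i$. Define numbers $c_i$ by $c_0=\hW(s_0)$ and $c_i=T_i(c_{i+1})$. Call $i$ \emph{good} if $W(s_i)\le c_i$. For small $\delta$, the above comparison and~\eqref{eq:mono} give two facts.
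\begin{itemize}
\item[(F1)] All indices $i\le N+1$ are good, since the outer run traced backward from $s_i$ starts within $\rho$ of $s_0$.
\item[(F2)] If $i$ is good and $i\le i'\le i+2N$, then every state of arc $i'$ is within $O(\delta)$ of a state where $W\le c_{i'}$.
\end{itemize}

\noindent
\emph{Claim 2. For all small $\delta$, among any $2N$ consecutive indices of a relaxed run there is a good one.}

\smallskip
Suppose that there are counterexamples with $\delta=\delta_k\to0$. In each, let $l+1,\dots,l+2N$ be the first block without a good index. Then $l$ is good, and $l\ge N+1$ by (F1). Along a subsequence, the arcs $l-N,\dots,l+2N-1$ and the switch after them have fixed edges, and these arcs converge to a full run $\gamma_-\gamma_0\gamma_+$ of $H$, where each part has $N$ arcs.

There is a good index at most $2N$ places before $l-N$. By (F2), there is a state within $O(\delta_k)$ of $s_{l-N}$ where $W\le c_{l-N}$. On the other hand, $W(s_{l+2N})>c_{l+2N}$. So the limit run followed by the last switch is critical, and hence so is $\gamma_-\gamma_0\gamma_+$. In particular $\gamma_0$ lies in $K$.

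Let $y$ be the exit at which $\gamma_0$ ends, and let $\Phi_t$ be the transport from $\gamma_0(t)$ to $y$. By Claim~1 and~\eqref{eq:g}, the limit run up to $\gamma_0(t)$ covers an open set of vectors containing $g(\gamma_0(t))$. Its prolongation to $y$ covers the image of this set under $\Phi_t$. By Claim~1, $\nu(y)$ is non-positive on this image, and hence negative on it, since it is open. Therefore
\[
z:=\int\Phi_t\,g(\gamma_0(t))\,dt\qquad\text{satisfies}\qquad\nu(y)\cdot z<0 .
\]
Claim~1, applied to $\gamma_0\gamma_+$, shows that $\gamma_0$ covers $z$.

Let $\gamma'_k$ be the outer run of $f$ from $s_l$ with the edges and durations of arcs $l,\dots,l+N-1$, and let $y'_k$ be its final valuation. Then $\gamma'_k\to\gamma_0$. By variation of constants, the valuation of $s_{l+N}$ is
\[
y'_k+\delta_k(z+o(1)),
\]
because the relaxation contributes only $O(\delta_k^2)$. For large $k$, an outer run with the same edges therefore leads from $s_l$ to this valuation, and then through the next edge to $s_{l+N}$. By~\eqref{eq:mono}, the index $l+N$ is good. This contradiction proves Claim~2.

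\smallskip
Claim~2, (F1) and (F2) give the following for all small $\delta$. For every relaxed run $\gamma$ from $s$ to $s'$, of any length, there is a state $s''$ within $\rho/2$ of $s'$ such that
\begin{equation}\label{eq:relaxed}
T_\gamma(W(s''))\le\hW(s).
\end{equation}

\medskip\noindent
\emph{Step 4: trees.} Assume also that $\delta^2\le\rho/2$. We show by induction on its size that every tree of $(H_{f+\delta g})^{[\delta^2]}$ from $s$ has value at most $\hW(s)$.

Follow the switch outcomes from the root. This gives a relaxed run $\gamma$ ending at a state $s'$, where the tree stops or takes a transition without a switch. By induction, the jumps of a transition $e$ taken in $C^{\delta^2}$ contribute at most $r_{e,C}$. The value of the tree is thus at most $T_\gamma(c)$, where:
\begin{itemize}
\item $c=1$ if the tree stops at a bad state, and $c=0$ if it stops elsewhere;
\item $c=r_{e,C}$ if it takes, in $C^{\delta^2}$, a transition $e$ without a switch.
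\end{itemize}
In each case $W\ge c$ within $\rho/2$ of $s'$, by the definition of $H^\eta$ or by~\eqref{eq:one}. By~\eqref{eq:relaxed}, the value is at most $\hW(s)$.

If $s$ is initial in the relaxation, the $\rho$-ball around it is initial in $H^\eta$. So $\hW(s)\le P(H^\eta)$.
\end{proof}

\subsection{Completeness of linear phase-portrait approximation}

\begin{theorem}\label{thm:main}
For each $V$ and $n$ there is a negligible set $\mathcal N\subseteq\cF$ with the following property. For every PHA $H$ as in Definition~\ref{def:pha}, with bounded dwell times and flow outside $\mathcal N$, and for every rational $p$, the following are equivalent.
\begin{itemize}
\item[(a)] $P(H^\eta)\le p$ for some $\eta>0$.
\item[(b)] $P(H^{[\eps]})\le p$ for some $\eps>0$.
\item[(c)] For some $\eps>0$, every linear phase-portrait approximation $A$ of $H$ of mesh $\eps$ has $P(A)\le p$.
\end{itemize}
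\end{theorem}

\begin{proof}
By~\eqref{eq:sandwich}, (b) implies (c). An approximation of $H^{\eps/2}$ of mesh $\eps/2$ is an approximation of $H$ of mesh $\eps$, so (c) implies (a). It remains to construct $\mathcal N$ so that (a) implies (b).

Call a PHA without its flow a \emph{skeleton}. There are countably many choices of transitions, targets and probabilities. For each choice, the admissible tuples of compact sets form a separable space for the Hausdorff distance. Take a countable dense family and enlarge its members by all rational tolerances. This gives a countable family $\mathcal S$ of skeletons such that, for every $H$ and $r>0$, the sets of some member of $\mathcal S$ lie between those of $H$ and those of $H^r$.

For $S\in\mathcal S$ satisfying (A2), and rationals $r>0$ and $p$, let
\[
B:=\{f\in\cF\mid P((S_f)^{r'})\le p\text{ for all }0<r'<r,\ \text{ and }\ P((S_f)^{[\eps]})>p\text{ for all }\eps>0\}.
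\]
This set is closed. Indeed, a tree of $(S_f)^{r'}$ gives a tree of $(S_{f'})^{r''}$ of at least the same value when $r''>r'$ and $f'$ is close to $f$: keep its initial state, durations and jump targets. So the first condition is closed. The second is closed because every tree of $(S_{f'})^{[\eps/2]}$ is a tree of $(S_f)^{[\eps]}$ when $f'$ is close to $f$.

Let $\mathcal U$ be the open set of flows for which $S_f$ satisfies (A1). We show that $B\cap\mathcal U$ is negligible. If $f\in B\cap\mathcal U$ is regular, Theorem~\ref{thm:push} with $\eta=r/2$ shows that $f$ belongs to one of the countably many sets
\[
B_{g,m}:=\{f\in B\mid f+\delta g\notin B\text{ for all }0<\delta\le1/m\},
\]
where $g$ is a rational polynomial flow and $m\ge1$ is an integer. Regular flows are dense, so $B\cap\mathcal U$ has empty interior. Being closed in $\mathcal U$, it is nowhere dense.

Each $B_{g,m}$ is Borel, since the condition ``$f+\delta g\in B$ for some $\delta\in[1/k,1/m]$'' is closed for each $k$. It meets each line of direction $g$ in a countable set, as the parameters of any two of its points differ by more than $1/m$. With Lemma~\ref{lem:regular}, this shows that $B\cap\mathcal U$ is negligible. Let $\mathcal N$ be the union of these sets over all $S$, $r$ and $p$.

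Now let $H$ have flow $f\notin\mathcal N$ and satisfy (a). Choose a rational $0<r\le\eta/2$ such that $H^r$ has bounded dwell times, and choose $S\in\mathcal S$ between $H$ and $H^r$. Then $f\in\mathcal U$, and $P((S_f)^{r'})\le P(H^\eta)\le p$ for all $r'<r$. Since $f\notin B$, there is $\eps>0$ with $P(H^{[\eps]})\le P((S_f)^{[\eps]})\le p$.
\end{proof}

\begin{remark}\label{rem:zero}
For $p=0$, the restriction to one switch per transition can be dropped, provided (A2) holds for all the switches. Indeed, whether the failure probability is zero does not change when each outcome is made into a separate transition of probability $1$.
\end{remark}

\begin{corollary}
Let $H$ have bounded dwell times and flow outside $\mathcal N$. If $A_k$ are approximations of $H$ whose meshes tend to $0$, then
\[
P(H)\le\liminf_k P(A_k)\le\limsup_k P(A_k)\le\inf_{\eta>0}P(H^\eta).
\]
For all but countably many small $\eta>0$, the values of the approximations of $H^\eta$ converge to $P(H^\eta)$ as the mesh tends to $0$.
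\end{corollary}

\begin{proof}
For the inequalities, use~\eqref{eq:sandwich} and apply Theorem~\ref{thm:main} to each rational $p$ above the infimum. For small $\eta$, the automaton $H^\eta$ has bounded dwell times and the same flow, so they apply to it too. Their two ends agree at every point of continuity of the monotone function $\eta\mapsto P(H^\eta)$.
\end{proof}

Phase-portrait approximations are in general not initialised, so the decidability results for rectangular automata~\cite{HKPV,Spr} do not apply to them. We can nevertheless obtain an algorithm from (b), through finite abstractions in the manner of~\cite{Zhang,Rat14}. Suppose that the sets of $H$ are finite unions of rational polytopes. Suppose also that its flow is given by an oracle that returns rational polynomial approximations, to any requested $C^1$ precision on any requested ball.

\begin{corollary}\label{cor:alg}
There is an algorithm which, given such an $H$ with bounded dwell times and rationals $p$ and $\eta>0$, can only return a true statement among ``$P(H)\le p$'' and ``$P(H^\eta)>p$''. It terminates whenever the flow of $H$ is outside $\mathcal N$.
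\end{corollary}

\begin{proof}
Run two searches in parallel. The first enumerates trees with rational initial valuation, durations and jump targets. It tries to certify, by validated integration, that such a tree meets the constraints of $H^\eta$ with room to spare and has value above $p$. If $P(H^{\eta/2})>p$, a small perturbation of a witnessing tree is eventually certified.

The second search first finds a bound on the duration of arcs, by covering each invariant with finitely many balls whose solutions are certified to leave it. Then, for $\eps=1,\frac12,\frac14,\dots$, it builds a finite Markov decision process on a grid of step $h$. A move follows the exact solution for a multiple of $h$ up to the duration bound. It then stops in a bad state, or takes a transition with one grid point as the successor of each outcome. The process keeps all moves and initial states that are legal in $H^{[\eps/2]}$, and only ones that are legal in $H^{[\eps]}$. This gap allows the selection to be made by numerical integration.

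By Gronwall's inequality, one can compute $h$ so small that rounding a tree of $H$ to the grid produces only kept moves. The maximal reachability probability of the process then lies between $P(H)$ and $P(H^{[\eps]})$. It is a computable rational number, and the search stops when it is at most $p$. If $P(H^{\eta/2})\le p$ and the flow is outside $\mathcal N$, this happens by Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
An exceptional set is necessary. Take the thermostat of Example~\ref{ex:thermostat} with both switches of probability $1$. Add a variable $y\in[-1,1]$ with $\dot y=c$ in both modes, which starts at $0$ and is bad at $1$. For $c=0$ we have $P(H^{1/4})=0$, but $P(H^{[\eps]})=1$ for every $\eps>0$. For every $c>0$ we have $P(H)=1$. So Theorem~\ref{thm:main} does not hold for all flows. Neither does Corollary~\ref{cor:alg}, for any algorithm, since finitely many answers of the oracle cannot separate $c=0$ from all $c>0$.
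\end{example}

\section{Conclusion}

We proved that, for compact PHAs with bounded dwell times and typical flows, splitting establishes every rational probability bound that holds with some tolerance on the discrete part of the automaton. Over unbounded time, the error that the approximation makes on the differential equations is absorbed by that tolerance.

We now compare this with earlier work. The closest statement in verification concerns timed automata. Puri~\cite{Puri} and De Wulf et al.~\cite{DDMR} showed, under a progress assumption on cycles, that vanishing clock drift and vanishing guard enlargement lead to the same reachable states. Their proofs use the region graph. The equivalence of (a) and (b) is a counterpart for non-linear flows and probabilities, where no such graph is available. For non-linear automata, Henzinger et al.~\cite{HHW} compare approximations with a relaxation of the automaton, which corresponds to~\eqref{eq:sandwich}. The termination results of~\cite{Fra,AB,Rat14} take robustness of type (b) as a hypothesis. Theorem~\ref{thm:main} derives robustness of this type for typical flows in our class.

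In dynamics, Bonatti and Crovisier~\cite{BC} proved that, for $C^1$-generic diffeomorphisms of a compact manifold, two points joined by arbitrarily precise pseudo-orbits have arbitrarily small neighbourhoods joined by true orbits. Their perturbations are small in the $C^1$ topology. Ours are polynomial and small in the $C^\infty$ topology, which the freedom in the switching times makes possible. In control theory, Colonius and Kliemann~\cite{CK} identify chain control sets with closures of control sets for most sizes of the control range, under an inner-pair condition. A tolerance on guards need not give that kind of local controllability, and Lemma~\ref{lem:half} gives only a half-space. Two of our ideas have antecedents. Lemma~\ref{lem:rank} is inspired by the theorem of Chitour et al.~\cite{CJT} that singular curves of generic distributions have corank one. The ascent direction plays the role of the costate in Pontryagin's maximum principle.

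The result has limits. Being a statement about typical flows, it says nothing about a particular flow, or about structured families such as those with clocks or with one equation shared by several modes. It gives no bound on the mesh. For $p>0$, only one outcome of each transition is kept exact, and any other valuation-preserving outcome must be treated as a jump, with a tolerance. Future work includes removing this restriction, which Remark~\ref{rem:zero} does only for $p=0$, and estimating the mesh needed for a given tolerance.

\end{document}
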